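# When Does Fully-Saturated Barrier Learning Control Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully-saturated learning control with a barrier Lyapunov function achieves perfect tracking under an uncertainty bound $\rho(|e|)$ that need not be Lipschitz. This paper asks whether the estimate also converges to the signal it is meant to learn. We consider smooth nondegenerate error models, unknown signals inside the saturation range, and nondecreasing bounds with $\rho(s)/s$ nonincreasing. For fully actuated models with at least two inputs, the estimate converges in $L_2$ for every admissible uncertainty if and only if $\int_0^1 ds/\sqrt{s\rho(s)}=\infty$. When the integral is finite, an iteration-independent uncertainty can preserve almost all of the initial estimation error forever, although the tracking error tends to zero uniformly. The condition does not depend on the barrier function or the learning gain. Multiplying the robust action by any constant greater than one restores convergence for every such bound and any number of inputs.

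**Index Terms:** barrier Lyapunov functions, iterative learning control, parameter convergence, non-Lipschitz uncertainty.

## I. Introduction

Adaptive iterative learning control (ILC) updates an estimate of an unknown signal each time a task is repeated. In the desired compensation approach [1], this signal is the uncertainty evaluated along the desired trajectory. Partially saturated [2], [3] and fully saturated [4], [5] learning laws keep the estimate bounded, and an energy functional shows that the tracking error vanishes. Recent designs remove the need for prior bounds on the unknowns [6] and treat non-affine discrete-time plants [7]. Their objectives are again tracking and boundedness.

Barrier Lyapunov functions (BLFs) [8] add error constraints to such designs [9]. Sun [10] combined fractional BLFs with a fully saturated law and a robust action. Two features of that scheme matter here. Its regressor is the identity, so lack of excitation cannot prevent identification. Its uncertainty bound is only required to vanish with the error, and no Lipschitz-like condition is imposed. Theorem 1 of [10] gives uniform convergence of the tracking error, but does not address convergence of the estimate.

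Convergence of the input is a familiar conclusion for contraction-mapping ILC, which rests on Lipschitz conditions (see, e.g., [11]). It is not a consequence of tracking, since a rapidly oscillating input error barely moves the state. We know of no earlier result that decides the question for the non-Lipschitz uncertainties of [10].

Under the assumptions of Section II, the contributions of this paper are:

i) $L_2$ convergence of the estimate under Osgood's condition $\int_0^1 ds/\rho(s)=\infty$ and, for fully actuated models, under the weaker condition $\int_0^1 ds/\sqrt{s\rho(s)}=\infty$;

ii) necessity of the latter condition for every fully actuated model with at least two inputs; and

iii) a gain margin in the robust action that removes the need for either condition.

Several ideas have precedents elsewhere. Güler [12] separated weak from strong convergence for the proximal point algorithm, which the learning law resembles. Our positive results estimate time translates, as in the Kolmogorov–Riesz compactness criterion. The negative result moves energy to high frequencies by resonant coupling, a mechanism known for dispersive equations with time-dependent potentials [13]. The same square-root integral occurs, for a different problem, in Vázquez's strong maximum principle [14].

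## II. Barrier Learning Control Revisited

### A. Learning objective

We write $|\cdot|$ for the Euclidean or induced norm, and $\|\cdot\|_p$ for the $L_p$ norm of a function over its interval of definition. Error model I of [10] is

$$\dot e_k=f(e_k,t)+g(e_k,t)\big(u_k+\delta w(e_k,t)+\theta(t)\big),\qquad e_k(0)=0, \tag{1}$$

where $t\in[0,T]$, $k\ge1$, $e_k\in\mathbb R^n$ and $u_k\in\mathbb R^m$. The following assumptions hold throughout.

**A1.** The functions $f,g$ are $C^2$ and $f(0,t)=0$. A $C^3$ function $V$ satisfies $\alpha_1(|e|)\le V(e,t)\le\alpha_2(|e|)$, with $\alpha_1,\alpha_2\in K_\infty$, and $V_t+L_fV\le0$. The Hessian $V_{ee}(0,t)$ is positive definite, and $g(0,t)$ has rank $m$.

**A2.** The barrier $F\in C^3[0,b_V)$ satisfies $F(0)=0$, $F'>0$, and $F(V)\to\infty$ as $V\to b_V$.

**A3.** The bound $\rho$ is continuous, nondecreasing, and zero exactly at $0$. The ratio $L(s)=\rho(s)/s$ is nonincreasing.

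The smoothness and nondegeneracy in A1, and the form of the bound in A3, are additional to [10]. All seven logarithmic and fractional BLFs of [10] satisfy A2.

We call the model *fully actuated* if $m=n$ and $g^T\nabla V\ne0$ for $e\ne0$. The linear model II of [10] satisfies A1 when its input matrix has full column rank, and is fully actuated when that matrix is invertible.

Let sat be the projection onto a compact convex set $K$, such as a box, with $0\in\operatorname{int}K$. We absorb the learning gain $\gamma>0$ into

$$z(e,t)=\gamma F'(V)\,g^T\nabla V,\qquad z_k(t)=z(e_k(t),t).$$

The scheme of [10, Theorem 1], started from $\theta_0=0$, is

$$u_k=-\theta_k-\varsigma_k,\qquad \varsigma_k=\rho(|e_k|)\frac{z_k}{|z_k|},\qquad \theta_k=\operatorname{sat}(\theta_{k-1}+z_k). \tag{2}$$

At $z_k=0$ we allow any value with $|\varsigma_k|\le\rho(|e_k|)$. Local absolutely continuous solutions then exist by the standard theory of differential inclusions. Our convergence results apply to all of them.

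**Definition 1.** An uncertainty $(\theta,\delta w)$ is *admissible* if both functions are continuous, $\theta(t)\in\operatorname{int}K$, and $|\delta w(e,t)|\le\rho(|e|)$. The scheme *learns* if $\|\theta-\theta_k\|_2\to0$.

**Remark 1.** Since $\theta_k(0)=0$ for all $k$, uniform convergence is impossible unless $\theta(0)=0$. By boundedness, learning implies convergence in every $L_p$ with $p<\infty$.

### B. Tracking and weak convergence

Define the estimation error, the uncompensated force and the saturation defect by

$$\tilde\theta_k=\theta-\theta_k,\qquad d_k=\delta w(e_k,t)-\varsigma_k,\qquad q_k=\theta_{k-1}+z_k-\theta_k.$$

Then

$$\dot e_k=f+g(\tilde\theta_k+d_k),\qquad \tilde\theta_k=\tilde\theta_{k-1}-z_k+q_k, \tag{3}$$

and the projection satisfies

$$q_k^T(\vartheta-\theta_k)\le0\quad\text{for all }\vartheta\in K. \tag{4}$$

The bound $|d_k+\varsigma_k|\le\rho(|e_k|)$ gives

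$$z_k^Td_k\le0,\qquad |d_k|\le2\rho(|e_k|), \tag{5}$$

and, after squaring,

$$|z_k|\,|d_k|^2\le2\rho(|e_k|)\,|z_k^Td_k|. \tag{6}$$

Let $M=\max_{\vartheta\in K}|\vartheta|$, and put

$$\mathcal E=\{(e,t):V<b_V,\ \gamma F(V)\le TM^2\},$$

$$S(t)=\gamma F'(0)\,g(0,t)^TV_{ee}(0,t)\,g(0,t),\qquad R(t)=S(t)^{-1}.$$

The set $\mathcal E$ is compact, and $R$ is $C^1$, symmetric and positive definite. Taylor's formula and compactness give $|z|\le C|e|$ and $|e|^2\le CF(V)$ on $\mathcal E$. In the fully actuated case they also give $|e|\le C|z|$. Unless stated otherwise, constants $C$ and $O(\cdot)$ are independent of $k$ and $t$.

The first lemma is the energy argument of [5], [10], with the dissipation terms retained.

**Lemma 1.** *For an admissible uncertainty, even if $\delta w$ is changed between iterations, all solutions exist on $[0,T]$ and satisfy $2\gamma F(V)\le TM^2$. The sequence $\|\tilde\theta_k\|_2$ is nonincreasing, $e_k\to0$ uniformly, and*

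$$\sum_k|e_k(t)|^2\le C\int_0^t|\theta|^2,\qquad \sum_k\big(\|z_k^Td_k\|_1+\|q_k\|_1\big)<\infty, \tag{7}$$

$$R\dot z_k=\tilde\theta_k+d_k+O(|e_k|). \tag{8}$$

*The constants do not depend on the uncertainty. Moreover, $\tilde\theta_k\to0$ weakly in $L_2$, and*

$$\lim_k\|u_k\|_2^2=\|\theta\|_2^2+\lim_k\|\tilde\theta_k\|_2^2. \tag{9}$$

*Proof.* Let $c_\theta>0$ be the distance from the range of $\theta$ to $\partial K$. Taking $\vartheta=\theta+c_\theta q_k/|q_k|$ in (4) gives $q_k^T\tilde\theta_k\le-c_\theta|q_k|$. Hence

$$|\tilde\theta_k|^2-|\tilde\theta_{k-1}|^2\le2\tilde\theta_k^T(q_k-z_k)\le-2c_\theta|q_k|-2z_k^T\tilde\theta_k.$$

With $V_k=V(e_k,t)$, we also have $\gamma\frac{d}{dt}F(V_k)\le z_k^T(\tilde\theta_k+d_k)$. Therefore

$$2\gamma F(V_k(t))+\int_0^t\big(|\tilde\theta_k|^2+2|z_k^Td_k|+2c_\theta|q_k|\big)\le\int_0^t|\tilde\theta_{k-1}|^2.$$

Induction gives the bound on $F(V_k)$, continuation to $T$, and monotonicity. Summation gives (7). Since $\dot e_k$ is uniformly bounded, $e_k\to0$ uniformly.

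The function $z$ is $C^2$ and $z(0,t)=0$. Thus $z_t=O(|e|)$ and $z_eg=S+O(|e|)$ on $\mathcal E$. As $f=O(|e|)$ and $\tilde\theta_k+d_k$ is bounded, (8) follows.

Testing (8) against a $C^1$ function and integrating by parts proves weak convergence. Finally, $u_k=-\theta+\tilde\theta_k-\varsigma_k$ with $\varsigma_k\to0$ uniformly, which gives (9). ∎

In particular, the scheme learns exactly when $u_k$ converges in $L_2$ to the ideal input $-\theta$.

## III. Convergence of the Estimates

Put

$$E_k=\|e_k\|_1,\qquad X_k=1+\sum_{i=1}^k\big(\|d_i\|_1+E_i\big).$$

The next lemma rests on the fact that $\tilde\theta_k$ varies little on time scales much shorter than $1/X_k$.

**Lemma 2.** *If $\liminf_k X_kE_k=0$, the scheme learns.*

*Proof.* Write $\Delta_h\varphi(t)=\varphi(t+h)-\varphi(t)$ on $[0,T-h]$, and let $r_k=R\dot z_k-\tilde\theta_k$. By (8), $|r_k|\le|d_k|+C|e_k|$ and $|\Delta_hz_k|\le Ch$. By (3),

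$$|\Delta_h\tilde\theta_k|^2-|\Delta_h\tilde\theta_{k-1}|^2\le-2(\Delta_hz_k)^T\Delta_h\tilde\theta_k+C|\Delta_hq_k|.$$

On the right, substitute

$$\Delta_h\tilde\theta_k=R\,\Delta_h\dot z_k+(\Delta_hR)\,\dot z_k(t+h)-\Delta_hr_k$$

and integrate. After integration by parts, the first term contributes at most $C|z_k(h)|^2+ChE_k$, because $z_k(0)=0$ and the boundary term at $T-h$ is nonpositive. The other two contribute at most $ChE_k$ and $Ch\|r_k\|_1$.

By (7), $\sum_k|z_k(h)|^2\le Ch$. Summing from any fixed $k_0$ therefore gives

$$\|\Delta_h\tilde\theta_k\|_2^2\le\|\Delta_h\tilde\theta_{k_0}\|_2^2+C\sum_{i>k_0}\|q_i\|_1+ChX_k. \tag{10}$$

For $t\le T-h$ we have the identity

$$\tilde\theta_k(t)=\frac{\Delta_h(Rz_k)(t)}{h}-\frac1h\int_t^{t+h}(\dot Rz_k+r_k)-\frac1h\int_0^h\Delta_s\tilde\theta_k(t)\,ds.$$

Consequently,

$$\|\tilde\theta_k\|_1\le C\Big(h+\frac{E_k}{h}+\|r_k\|_1+\sup_{0<s\le h}\|\Delta_s\tilde\theta_k\|_2\Big).$$

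Along a subsequence with $X_kE_k\to0$, choose $h_k>0$ so that $h_kX_k\to0$ and $E_k/h_k\to0$. Then $h_k\to0$. Since $\|r_k\|_1\to0$ and $\tilde\theta_{k_0}$ is continuous, (10) yields

$$\liminf_k\|\tilde\theta_k\|_1\le C\Big(\sum_{i>k_0}\|q_i\|_1\Big)^{1/2}.$$

The right side tends to zero as $k_0\to\infty$. The claim follows from $\|\tilde\theta_k\|_2^2\le2M\|\tilde\theta_k\|_1$ and the monotonicity of $\|\tilde\theta_k\|_2$. ∎

**Theorem 1.** *Under A1–A3, scheme (2) learns for every admissible uncertainty in each of the following cases:*

*i) the model is fully actuated and*

$$\int_0^1\frac{ds}{\sqrt{s\rho(s)}}=\infty; \tag{11}$$

*ii) $m\le n$ is arbitrary and $\int_0^1ds/\rho(s)=\infty$.*

*Proof.* Suppose that the scheme does not learn. By Lemma 2, $1/X_k\le CE_k$ for all large $k$, so $X_k\to\infty$. Let $s_k=X_k^{-2}\le1$ and $Q_k=\|z_k^Td_k\|_1^{1/2}$. By (7), both $E_k$ and $Q_k$ are square summable.

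In case i), at times when $|e_k|\ge s_k$, (6) gives $|d_k|^2\le CL(s_k)|z_k^Td_k|$. At all other times,

$$|d_k|\le2\rho(s_k)=2\sqrt{L(s_k)}\sqrt{s_k\rho(s_k)}\le C\sqrt{L(s_k)}\,E_k.$$

In case ii), use $|d_k|\le2L(s_k)(s_k+|e_k|)$ and $s_k\le CE_k$.

Since $L(s_k)\ge L(1)>0$, both cases give

$$X_k-X_{k-1}\le C\,L(s_k)^\beta(E_k+Q_k),$$

with $\beta=1/2$ in case i) and $\beta=1$ in case ii). For the increasing function $\Psi(x)=xL(x^{-2})^\beta$, summation over large $k$ gives

$$\sum_k\frac{X_k-X_{k-1}}{\Psi(X_k)}\le C\sum_kE_k(E_k+Q_k)<\infty.$$

The increments of $X_k$ are bounded by some $C_0$, so $\Psi(X_k)\le\Psi(x+C_0)$ for $x\in[X_{k-1},X_k]$. Hence $\int^\infty dx/\Psi(x)<\infty$. The substitution $s=x^{-2}$ gives $\int_0^1ds/(sL(s)^\beta)<\infty$, contrary to the hypothesis. ∎

## IV. Tracking Without Learning

In this section the model is fully actuated, $n\ge2$, and the integral in (11) is finite. We construct an approximate solution whose frequency increases without bound. We then produce an uncertainty for which the actual solution stays close to it.

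Three choices are fixed first.

- Take $C_1\ge1$ with $|z|\le C_1|e|$ on $\mathcal E$. By A3, $\rho(|z|)\le C_1\rho(|e|)$ there. Choose $\lambda>0$ with $\lambda|z|\le\rho(|e|)$ on $\mathcal E$, and put $c_0=\lambda/C_1$.
- Take $a_0>0$ such that $K$ contains the closed ball of radius $4a_0$ about the origin.
- Take an interval $I=[t_2,t_3]\subset(0,T)$ on which $S$ has two orthonormal $C^1$ eigenvectors. One exists because, near a time where the number of distinct eigenvalues is maximal, the multiplicities are constant and the spectral projections are $C^1$.

### A. A frequency cascade

**Lemma 3.** *For every $\epsilon>0$ there are $C^1$ vector functions $\phi_k$ $(k\ge0)$ and $y_k$ $(k\ge1)$ on $I$, continuous skew-symmetric matrix functions $J_k$ on $I$, and numbers $\sigma_k>0$, such that*

$$|\phi_k|\le2a_0,\qquad \Big|\|\phi_k\|_2-a_0\sqrt{|I|/2}\Big|\le\epsilon, \tag{12}$$

$$|J_k|^2\le c_0L(\sigma_k),\qquad |J_k|\,|y_k|\le\sigma_k. \tag{13}$$

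*The residuals $A_k=\phi_k-\phi_{k-1}+y_k$ and $B_k=R\dot y_k-\phi_k-J_ky_k$ satisfy*

$$\sum_{k\ge1}\big(\|A_k\|_\infty+\|B_k\|_\infty^2+\|y_k\|_\infty^2\big)\le\epsilon^2. \tag{14}$$

*Proof.* Denote the two eigenpairs by $(\mu_j,v_j)$, with $j$ read modulo 2. For a large constant $\Lambda\ge 2$, fixed below, put

$$\Omega_j=\Lambda^j,\qquad \tau_j=\max\Big\{j^{-2},\ \frac{\pi\Lambda}{\sqrt{c_0L(\Omega_j^{-1/2})}}\Big\},\qquad N_j=\lceil\tau_j\Omega_j^2\rceil.$$

Monotonicity of $L$ gives

$$\frac{\log\Lambda}{2}\sum_{j\ge1}L(\Omega_j^{-1/2})^{-1/2}\le\int_0^1\frac{ds}{s\sqrt{L(s)}}<\infty,$$

so $\sum_j\tau_j<\infty$.

Start at a large index $j_0$, and set $k_{j_0}=0$ and $k_{j+1}=k_j+N_j$. Constants in this proof are independent of $j$ and $j_0$. For a continuous iteration variable $\kappa$, define

$$\psi_j(t,\kappa)=\Omega_j\int_{t_2}^t\mu_j+\frac{\kappa}{\Omega_j}.$$

*One stage.* Let $k_j\le\kappa\le k_{j+1}$. We drop the index $j$, and write $\hat\mu,\hat v,\hat\psi$ for the quantities with index $j+1$. Put

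$$\omega=\frac{\pi}{2N_j},\qquad a=a_0\cos\omega(\kappa-k_j),\qquad \hat a=a_0\sin\omega(\kappa-k_j).$$

Then $\omega\Omega^2\le\pi/(2\tau_j)=O(j^2)$. In particular, both $\omega$ and $\omega^2\Omega^2$ are $O(\Omega^{-1})$. Define

$$\Phi=a\,v\sin\psi+\hat a\,\hat v\sin\hat\psi,$$

$$J=2\Lambda\omega\Omega^2\cos\psi\cos\hat\psi\,\big(\hat vv^T-v\hat v^T\big).$$

Differentiation gives

$$-\partial_\kappa\Phi=Y+\omega\big(\hat av\sin\psi-a\hat v\sin\hat\psi\big),\qquad Y=-\frac a\Omega v\cos\psi-\frac{\hat a}{\Lambda\Omega}\hat v\cos\hat\psi.$$

Let $\mathcal L=-R\,\partial_t\partial_\kappa-1$. Using $Rv=v/\mu$ and $R\hat v=\hat v/\hat\mu$, we obtain

$$\mathcal L\Phi=\omega\Omega\big(\hat av\cos\psi-\Lambda a\hat v\cos\hat\psi\big)+O(\Omega^{-1}).$$

On the other hand,

$$JY=\omega\Omega\big(\hat av\cos\psi\,(1+\cos2\hat\psi)-\Lambda a\hat v\cos\hat\psi\,(1+\cos2\psi)\big).$$

The terms in $\cos2\psi$ and $\cos2\hat\psi$ are matched by the corrector

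$$\Xi=\frac{\omega\Omega}{2}\sum_\pm\Big(\frac{\hat av\cos(\psi\pm2\hat\psi)}{p_\pm}-\frac{\Lambda a\hat v\cos(\hat\psi\pm2\psi)}{\hat p_\pm}\Big),$$

where

$$p_\pm=\Big(1\pm\frac{2\Lambda\hat\mu}{\mu}\Big)\Big(1\pm\frac2\Lambda\Big)-1,\qquad \hat p_\pm=\Big(\Lambda\pm\frac{2\mu}{\hat\mu}\Big)\Big(\frac1\Lambda\pm2\Big)-1.$$

Fix $\Lambda$ so large that $|p_\pm|,|\hat p_\pm|\ge1$ on $I$ for both parities of $j$.

When both derivatives fall on the phase, $\mathcal L$ multiplies each term of $\Xi$ by its denominator. All remaining terms are $O(\omega+\omega^2\Omega^2)$. Hence $\mathcal L(\Phi+\Xi)=JY+O(\Omega^{-1})$.

Put $\phi=\Phi+\Xi$ and $y=-\partial_\kappa\phi$. Then $y-Y=O(\omega)$, so $J(y-Y)=O(\omega^2\Omega^2)$. We conclude that

$$R\,\partial_ty-\phi-Jy=O(\Omega^{-1}),\quad y=O(\Omega^{-1}),\quad \partial_\kappa^2\phi=O(\Omega^{-2}),\quad \Xi=O(j^2\Omega^{-1}). \tag{15}$$

*Joining the stages.* For integers $k_j<k\le k_{j+1}$, let $\phi_k,y_k,J_k$ be the values at $\kappa=k$, and let $\sigma_k=\Omega_j^{-1/2}$. Let $\phi_0$ be the value of $\Phi$ at $\kappa=0$.

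The functions $\Phi$ of consecutive stages agree at their common endpoint. Taylor's formula therefore gives $A_k=O(\Omega_j^{-2})$, except for an additional $O(j^2\Omega_j^{-1})$ from the correctors at the first step of each stage. By (15), the sum in (14) is at most

$$C\sum_{j\ge j_0}\big(N_j\Omega_j^{-2}+j^2\Omega_j^{-1}\big)\le C\sum_{j\ge j_0}\tau_j.$$

Next, $|J_k|\le\pi\Lambda/\tau_j\le\sqrt{c_0L(\sigma_k)}$ and $|J_k||y_k|=O(j^2\Omega_j^{-1})$. Finally, $|\Phi|^2=a^2\sin^2\psi+\hat a^2\sin^2\hat\psi\le a_0^2$, and integration by parts gives $\|\Phi\|_2^2=a_0^2|I|/2+O(\Omega^{-1})$. Thus (12)–(14) hold for large $j_0$. ∎

### B. An iteration-independent uncertainty

Fix $t_1\in(0,t_2)$. Extend each $J_k$ continuously to $[0,T]$ so that it is skew-symmetric, vanishes on $[0,t_1]$, and keeps the first bound in (13). Define

$$H_k(e,t)=\min\{1,\sigma_k/|z|\}\,J_k(t)\,z(e,t).$$

These forces depend on $k$. We realize all of them with one function $\delta w$ by keeping the trajectories of different iterations apart.

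**Lemma 4.** *Let $\theta$ be continuous, with values in $\operatorname{int}K$ and $\theta(0)\ne0$. There is an admissible $\delta w$, independent of $k$, for which every iteration has a unique solution and*

$$d_k=-\lambda z_k+H_k(e_k,t)\quad\text{on }[t_1,T]. \tag{16}$$

*Proof. Step 1: feasible forces.* Write $\rho=\rho(|e|)$, and let $\rho z/|z|$ be zero at $e=0$. This function is continuous on $\mathcal E$ by full actuation. Call a continuous $D$ on $\mathcal E$ *feasible* if $\big|D+\rho z/|z|\big|\le\rho$.

Given such a $D$, multiply $D+\rho z/|z|$ by a continuous cutoff with values in $[0,1]$ that equals one where $\gamma F(V)\le3TM^2/4$ and vanishes outside $\mathcal E$. The result is an admissible $\delta w$. By Lemma 1, it produces $d_k=D(e_k,t)$.

The feasibility inequality holds for

$$D=-\lambda z+U+\chi H_k$$

whenever $0\le\chi\le1$, $|U|\le\lambda|z|$, and $U=0$ for $t\ge t_1$. For $t\le t_1$, this follows from the triangle inequality and $\lambda|z|\le\rho$. For $t\ge t_1$, we have $H_k\perp z$ and

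$$|H_k|^2\le c_0L(\sigma_k)\min\{\sigma_k,|z|\}^2\le c_0|z|\,\rho(|z|)\le\lambda|z|\rho.$$

Hence $\big|D+\rho z/|z|\big|^2\le(\rho-\lambda|z|)^2+\lambda|z|\rho\le\rho^2$.

*Step 2: separating the iterations.* We inductively choose continuous functions $U_k$, and let $e_k$ solve iteration $k$ with

$$D_k=-\lambda z+\sum_{i\le k}U_i+H_k.$$

We require that:

- $U_k$ has compact support in $\{0<t<t_1\}$ and vanishes on the graphs of $e_1,\dots,e_{k-1}$;
- $|U_k|\le2^{-k}\lambda|z|$, and $U_k$ is Lipschitz in $e$ with constant at most $2^{-k}$;
- $e_k(t)\notin\{0,e_1(t),\dots,e_{k-1}(t)\}$ for $t\in[t_1,T]$.

Constants in this step may depend on $k$. Let $G(e,t)$ be the closed-loop vector field of iteration $k$ with $U_k$ omitted. It is locally Lipschitz in $e$ where the cutoff equals one. Let $\bar e$ be its solution from zero.

Near $t=0$, the curves $\bar e,e_1,\dots,e_{k-1}$ are all driven by the force $-\lambda z$, and saturation is inactive. With $g_0=g(0,0)$, each curve equals $g_0\theta(0)t+o(t)$. The estimate in iteration $i$ is therefore $iS(0)\theta(0)t+o(t)$. Subtracting the differential equations gives

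$$\bar e-e_i=-\tfrac12(k-i)\,g_0S(0)\theta(0)\,t^2+o(t^2),\qquad 1\le i<k.$$

So for a small $t_*<t_1$, the curve $\bar e$ avoids $0,e_1,\dots,e_{k-1}$ on $[t_*/2,t_*]$, and $g$ is invertible along it there.

For small $c\in\mathbb R^n$, let $x^c$ solve $\dot x=G(x,t)$ on $[t_*/2,T]$ with $x^c(t_*)=\bar e(t_*)+c$. Suppose that $x^c$ and $x^{c'}$ meet the same Lipschitz curve at times $t$ and $t'$. Gronwall's inequality gives

$$|c-c'|\le C|x^c(t)-x^{c'}(t)|\le C'|t-t'|.$$

The values of $c$ for which $x^c$ meets one of $0,e_1,\dots,e_{k-1}$ thus form finitely many Lipschitz images of subsets of a line. Since $n\ge2$, they have measure zero. Choose $c$ outside this set.

Let $\ell(t)$ be smooth, zero for $t\le t_*/2$, and one for $t\ge t_*$. Put $e_k=\bar e+\ell\,(x^c-\bar e)$. The residual $\dot e_k-G(e_k,t)$ is continuous, is $O(|c|)$, and vanishes outside $[t_*/2,t_*]$. On that interval define

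$$U_k(e,t)=\varphi(e-\bar e(t))\,g(e_k(t),t)^{-1}\big(\dot e_k(t)-G(e_k(t),t)\big),$$

and set $U_k=0$ elsewhere. Here $\varphi$ is a smooth bump equal to one near zero. It is fixed before $c$, with support so small that the resulting tube avoids $0,e_1,\dots,e_{k-1}$. For sufficiently small $c$, the curve $e_k$ solves the equation with force $D_k$, and all three requirements hold.

*Step 3: patching.* Lemma 1 gives $\|e_k\|_\infty\to0$. The graph $\Gamma_k$ of $e_k$ over $[t_1,T]$ therefore has a positive distance $l_k$ from the union of the other graphs and the segment $Z=\{0\}\times[t_1,T]$. Put

$$\chi_k=\max\{0,\,1-3\operatorname{dist}(\cdot,\Gamma_k)/l_k\},\qquad D=-\lambda z+\sum_iU_i+\sum_k\chi_kH_k.$$

The supports of the $\chi_k$ are disjoint. Since $l_k\le\|e_k\|_\infty$, they accumulate only on $Z$. Off $Z$, the function $D$ is thus continuous and locally Lipschitz in $e$. It satisfies the inequality of Step 1, so $|D|\le2\rho$ and $D$ is continuous on $Z$ as well.

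Along $e_k$ we have $D=D_k$. Hence the $e_k$ solve the closed loop for this single feasible $D$, and (16) holds. Their graphs avoid $Z$, so the solutions are unique. ∎

**Theorem 2.** *Assume A1–A3. Let the model be fully actuated with $n\ge2$, and let $\int_0^1ds/\sqrt{s\rho(s)}<\infty$. For every $\eta\in(0,1)$ there is an admissible, iteration-independent uncertainty, with $\theta$ smooth and not identically zero, such that every iteration of (1)–(2) has a unique solution, $e_k\to0$ uniformly, and*

$$\|\theta-\theta_k\|_2\ge(1-\eta)\|\theta\|_2\qquad\text{for all }k.$$

*The total variation of $u_k$ tends to infinity.*

*Proof.* Apply Lemma 3 with a small $\epsilon$. Choose a smooth $\theta$ with $|\theta|\le2a_0$ and $\theta(0)\ne0$, within $L_2$ distance $\epsilon$ of $\phi_0$ extended by zero outside $I$. Take $\delta w$ from Lemma 4. The constants below do not depend on $\epsilon$.

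On $I$, put $\xi_k=z_k-y_k$ and $\nu_k=\tilde\theta_k-\phi_k$. Then $\nu_k-\nu_{k-1}=-\xi_k+q_k-A_k$. Since $\theta-\phi_k\in K$, (4) gives $q_k^T\nu_k\le0$. Hence

$$|\nu_k|^2-|\nu_{k-1}|^2\le-2\xi_k^T\nu_k+C|A_k|. \tag{17}$$

By (8), (16) and full actuation,

$$R\dot\xi_k=\nu_k+H_k-J_ky_k-B_k+O(|z_k|).$$

Skew-symmetry gives

$$\xi_k^T(H_k-J_ky_k)=\big(1-\min\{1,\sigma_k/|z_k|\}\big)\,y_k^TJ_kz_k\le|z_k|^2.$$

Indeed, the expression vanishes when $|z_k|\le\sigma_k$, and (13) applies otherwise. It follows that

$$\frac d{dt}\,\xi_k^TR\xi_k\le2\xi_k^T\nu_k+C\big(|\xi_k|^2+|y_k|^2+|B_k|^2\big). \tag{18}$$

Let $W_k=\sum_{i=1}^k\xi_i^TR\xi_i$. Adding (17) and (18), summing, and using (14), we get

$$\dot W_k+|\nu_k|^2\le CW_k+|\nu_0|^2+C\epsilon^2.$$

Here $\|\nu_0\|_2\le\epsilon$. Also, $W_k(t_2)\le C\epsilon^2$ by (7) and (14), since $\int_0^{t_2}|\theta|^2\le\epsilon^2$. Gronwall's inequality gives $\|\nu_k\|_2\le C\epsilon$ for all $k$. By (12),

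$$\|\tilde\theta_k\|_2\ge a_0\sqrt{|I|/2}-C\epsilon,\qquad \|\theta\|_2\le a_0\sqrt{|I|/2}+2\epsilon.$$

A small $\epsilon$ gives the stated lower bound. Uniform tracking follows from Lemma 1.

If a subsequence of $u_k$ had bounded total variation, Helly's theorem would give a further subsequence converging in $L_2$. Its limit would be the weak limit $-\theta$, contradicting the lower bound. ∎

Theorems 1 and 2, together with (9) and $\|\tilde\theta_k\|_2\le\|\theta\|_2$, give the following dichotomy.

**Corollary 1.** *Under A1–A3, for a fully actuated model with $n\ge2$, scheme (2) learns for every admissible uncertainty if and only if (11) holds. Over all admissible uncertainties with $\theta\not\equiv0$ and all their solutions,*

$$\sup\ \lim_{k\to\infty}\frac{\|u_k\|_2^2}{\|\theta\|_2^2}=\begin{cases}1,&\text{if (11) holds},\\ 2,&\text{otherwise}.\end{cases}$$

**Remark 2.** For these models, a bound equal to $s\log^p(1/s)$ near zero guarantees learning exactly when $p\le2$, where $p\ge0$. Osgood's condition stops at $p=1$. No Hölder bound $s^a$ with $0<a<1$ guarantees learning. Exchanging a logarithmic BLF for a fractional one does not move the threshold.

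**Remark 3.** The uncertainty in Theorem 2 is a worst case for the class of [10]. It is continuous and satisfies $|\delta w|\le\rho(|e|)$. We do not claim that $\rho$ is its modulus of continuity away from the desired trajectory.

## V. Robust ILC with a Gain Margin

The construction above uses an uncertainty that almost cancels the robust action. What remains is a fast rotation with little damping. This suggests the modified action

$$\varsigma_k=(1+c)\,\rho(|e_k|)\frac{z_k}{|z_k|},\qquad c>0, \tag{19}$$

with $|\varsigma_k|\le(1+c)\rho(|e_k|)$ at $z_k=0$. The learning law and the class of uncertainties are unchanged.

**Theorem 3.** *Under A1–A3, for any $m\le n$ and any $c>0$, the scheme with action (19) learns for every admissible uncertainty. The barrier constraint holds, and $e_k\to0$ uniformly.*

*Proof.* In place of (5) we have

$$z_k^Td_k\le-c\,\rho(|e_k|)\,|z_k|,\qquad |d_k|\le(2+c)\rho(|e_k|).$$

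Lemmas 1 and 2 used only $z_k^Td_k\le0$ and $|d_k|\le C\rho(|e_k|)$, so both remain valid. In particular,

$$\sum_k\int_0^T\rho(|e_k|)\,|z_k|\,dt<\infty. \tag{20}$$

By (3) and (8), the derivative of $e_k-g(0,t)R(t)z_k$ is $O(|e_k|)$. Thus $|e_k(t)|\le C|z_k(t)|+C\int_0^t|e_k|$, and Gronwall's inequality gives $E_k\le C\|z_k\|_1$.

The set where $|z_k|\ge\|z_k\|_1/(2T)$ carries at least half of $\|z_k\|_1$. On this set $|e_k|\ge E_k/C$, so $\rho(|e_k|)\ge\rho(E_k)/C$ by A3. Hence (20) implies $\sum_kE_k\rho(E_k)<\infty$.

Suppose that the scheme does not learn. By Lemma 2, $1/X_k\le CE_k$ for large $k$, and $X_k\to\infty$. The inequalities $\rho(|e_k|)\le L(E_k)(E_k+|e_k|)$ and $E_k\le C\rho(E_k)$ give $X_k-X_{k-1}\le C\rho(E_k)$. Summing over large $k$,

$$\sum_k\frac{X_k-X_{k-1}}{X_k}\le C\sum_kE_k\rho(E_k)<\infty.$$

This is impossible for a sequence that increases to infinity with bounded increments. ∎

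**Remark 4.** The margin may be arbitrarily small, and the added control effort tends to zero uniformly with $e_k$. For fully actuated models, (19) is a continuous feedback.

## VI. Conclusion

Perfect tracking under fully-saturated barrier learning does not imply that the unknown signal has been learnt. Under A1–A3, for fully actuated models with at least two inputs, learning is guaranteed exactly when $\int_0^1ds/\sqrt{s\rho(s)}$ diverges. Otherwise the input can oscillate ever faster and use almost twice the ideal energy. Any gain margin in the robust action restores learning for all models satisfying A1–A3. For the unmodified scheme with $n=1$ or $m<n$, Theorem 1 gives sufficient conditions, whose necessity is not settled here.
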